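\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\Ker}{\operatorname{Ker}}

\title{Contraction of primal-dual dynamics via a single energy estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Cisneros-Velarde, Jafarpour and Bullo on primal-dual dynamics with linear equality constraints, with the same hypotheses, norm and rate. The proof rests on one energy estimate. Applied to two trajectories, the estimate gives contraction under strong convexity. Applied to a trajectory and an equilibrium, it gives global convergence when the objective is convex and its Hessian is positive definite at the optimizer. Finally, with a suitable choice of equilibrium, it gives the corresponding theorem for distributed optimization. No matrix measure, Schur complement, invariance principle or fixed point theorem is used.
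\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
The primal-dual (PD) dynamics of Arrow, Hurwicz and Uzawa~\cite{AHU} descend a Lagrangian in the decision variable and ascend it in the multiplier. Only the decision variable is damped, so a convergence proof must show how the damping reaches the multiplier.

For linear equality constraints, the main theorem of Cisneros-Velarde, Jafarpour and Bullo~\cite[Theorem~4.1]{CJB} has two parts. For a convex objective, the dynamics are non-expansive, and an equilibrium with positive definite Hessian is globally asymptotically stable. For a strongly convex and Lipschitz smooth objective, they contract in an explicit norm at an explicit rate. The distributed and time-varying results of that paper are built on this theorem. Its two parts are proved there by unrelated methods, and our aim is to obtain both from one short calculation.

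\paragraph*{Literature review}
Contractivity of PD dynamics was shown in~\cite{NVTS}. Qu and Li~\cite{QL} obtained an explicit exponential rate from a quadratic Lyapunov function with a primal-dual cross term, using an averaged Hessian and a Schur complement. The norm in~\cite{CJB} has the same form; its weight and rate are found by solving coupled inequalities in these two unknowns. The later works~\cite{DCGRB,GDB,CHBL} bound the matrix measure of the Jacobian, which in~\cite{GDB} takes a block factorization and two Schur complements. Their rates are often better, but they hold for other weights and so do not contain the theorem of~\cite{CJB}.

Convergence without strong convexity is usually a separate argument. In~\cite{CJB} it combines a spectral result on saddle matrices, stability by linearization, and a local-to-global lemma. The classical alternative is LaSalle's invariance principle~\cite{FP,CGC}, which gives no rate. Closest to our treatment is the work of Tang, Qu and Li~\cite{TQL} on nonlinear inequality constraints. They confine the trajectory to a ball and let the Lyapunov function depend on the radius, and they observe that strong convexity is needed only relative to the optimizer. We use both ideas.

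\paragraph*{Contributions}
The theorems below are those of~\cite{CJB}; what we contribute is their proof.

(i) We derive the contraction rate in three lines. The rate enters only in the last one, through the Cauchy--Schwarz inequality, so there are no parameter inequalities to solve.

(ii) We deduce the convex case from the same estimate. This removes the second stability argument altogether and shows that convergence is exponential, uniformly on bounded sets.

(iii) We obtain the distributed theorem~\cite[Theorem~5.1]{CJB} with no further estimate and without the theory of partial contraction.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes notation and records a fact about convex functions. Section~\ref{sec:estimate} proves the estimate. Sections~\ref{sec:standard} and~\ref{sec:distributed} apply it to the standard and distributed problems, and Section~\ref{sec:conclusion} concludes.

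\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Notation, definitions and a useful result}
We write $\norm{\cdot}$ for the Euclidean norm and $\norm{z}_P=(z^\top Pz)^{1/2}$ for $P\succ0$; the latter is $\norm{z}_{2,P^{1/2}}$ in~\cite{CJB}. For a nonzero matrix $A$, let $\sigma$ and $s$ be its largest and smallest \emph{nonzero} singular values. Thus $\norm{Au}\le\sigma\norm{u}$ for all $u$, and $\norm{A^\top v}\ge s\norm{v}$ for all $v\in\Img A$.

Given $0<m\le\ell$, a pair of vectors $(u,g)$ satisfies the \emph{sector bounds} if
\begin{equation}\label{eq:sector}
u^\top g\ge m\norm{u}^2\qquad\text{and}\qquad\norm{g}\le\ell\norm{u}.
\end{equation}
By definition, $f$ is strongly convex with constant $m$ and Lipschitz smooth with constant $\ell$ when every pair $(x-y,\nabla f(x)-\nabla f(y))$ satisfies~\eqref{eq:sector}. These constants are $\ell_{\inf}$ and $\ell_{\sup}$ in~\cite{CJB}. If $y$ is fixed and $x$ is bounded, much less is required of $f$.

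\begin{lemma}[Sector bounds on a ball]\label{lem:ball}
Let $f:\R^n\to\R$ be convex and twice differentiable with $\nabla^2f(x^*)\succ0$, and set $G(u)=\nabla f(x^*+u)-\nabla f(x^*)$. For each $R>0$ there are $0<m\le\ell$ such that $(u,G(u))$ satisfies~\eqref{eq:sector} whenever $\norm{u}\le R$.
\end{lemma}

\begin{proof}
Since $G(u)=\nabla^2f(x^*)u+o(\norm{u})$, there are $\lambda>0$ and $0<\theta<1$ with $u^\top G(u)\ge\lambda\norm{u}^2$ for $\norm{u}\le\theta R$. By convexity, $\tau\mapsto u^\top G(\tau u)$ is nondecreasing. Hence $u^\top G(u)\ge u^\top G(\theta u)\ge\theta\lambda\norm{u}^2$ for $\norm{u}\le R$, and we take $m=\theta\lambda$. The ratio $\norm{G(u)}/\norm{u}$ is bounded near $0$ by the expansion, and on the rest of the ball by continuity. Take for $\ell\ge m$ any upper bound.
\end{proof}

\subsection{Basic concepts of contraction theory}
A time-invariant system is \emph{contractive} with rate $c>0$ in $\norm{\cdot}_P$ if the difference $z$ of any two trajectories obeys $\norm{z(t)}_P\le e^{-ct}\norm{z(0)}_P$ for $t\ge0$. It is \emph{non-expansive} if this holds with $c=0$. We need only these definitions.

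\section{The energy estimate}\label{sec:estimate}

Fix a nonzero $A\in\R^{k\times n}$, of any rank. The difference $z=(u,v)$ of two PD trajectories will solve
\begin{equation}\label{eq:error}
\dot u=-g-A^\top v,\qquad \dot v=Au,
\end{equation}
where $g(t)$ is a difference of gradients. The coupling terms cancel in the derivative of the energy:
\begin{equation}\label{eq:energy}
\frac12\frac{d}{dt}\norm{z}^2=-u^\top g.
\end{equation}
For $0<m\le\ell$ and $0<\epsilon<1$, the weight, matrix and rate of~\cite{CJB} are
\begin{equation}\label{eq:constants}
\alpha=\frac{\epsilon m}{\sigma^2+\ell^2+\frac34\sigma s^2},\qquad
P=\begin{bmatrix}I_n&\alpha A^\top\\ \alpha A&I_k\end{bmatrix},\qquad
c=\frac34\,\alpha s^2\,\frac{\sigma}{\sigma+1}.
\end{equation}
Since $\alpha\sigma\le\ell\sigma/(\sigma^2+\ell^2)\le\frac12$, the cross term in $z^\top Pz=\norm{z}^2+2\alpha v^\top Au$ is at most $\norm{u}\norm{v}$ in absolute value. Therefore
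\begin{equation}\label{eq:norms}
\tfrac12I\preceq P\preceq\tfrac32I\qquad\text{and}\qquad\norm{z}_P\le\norm{u}+\norm{v}.
\end{equation}

\begin{lemma}[Decay under sector bounds]\label{lem:decay}
Let $z=(u,v)$ solve~\eqref{eq:error} with $v(0)\in\Img A$, and let $(u(t),g(t))$ satisfy~\eqref{eq:sector} for all $t\ge0$. Then, for all $t\ge0$,
\[
\norm{z(t)}_P\le e^{-ct}\norm{z(0)}_P\qquad\text{and}\qquad\norm{z(t)}\le\sqrt3\,e^{-ct}\norm{z(0)}.
\]
\end{lemma}

\begin{remark}
Adding a small cross term to an energy is a classical device for damped wave equations and in hypocoercivity~\cite{HZ,V}. The term $v^\top Au$ is that of~\cite{QL}, and the factor $3/4$ arises from completing a square in~\cite{CJB} as it does here. The difference is that we first bound the dissipation alone, and compare it with the norm afterwards through $\norm{u}+\norm{v}$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
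Because $\dot v=Au$, the vector $v$ stays in $\Img A$, so $\norm{A^\top v}\ge s\norm{v}$. Using $-g^\top A^\top v\le\norm{g}^2+\frac14\norm{A^\top v}^2$, we get
\[
\frac{d}{dt}\,v^\top Au=\norm{Au}^2-g^\top A^\top v-\norm{A^\top v}^2
\le(\sigma^2+\ell^2)\norm{u}^2-\tfrac34s^2\norm{v}^2.
\]
Multiply by $\alpha$ and add~\eqref{eq:energy}, where $u^\top g\ge m\norm{u}^2$. The definition of $\alpha$ gives $m-\alpha(\sigma^2+\ell^2)\ge\frac34\alpha\sigma s^2$, so
\[
\frac12\frac{d}{dt}\norm{z}_P^2\le-\tfrac34\alpha s^2\bigl(\sigma\norm{u}^2+\norm{v}^2\bigr).
\]
By~\eqref{eq:norms} and the Cauchy--Schwarz inequality,
\[
\norm{z}_P^2\le(\norm{u}+\norm{v})^2\le\frac{\sigma+1}{\sigma}\bigl(\sigma\norm{u}^2+\norm{v}^2\bigr).
\]
Hence $\frac{d}{dt}\norm{z}_P^2\le-2c\norm{z}_P^2$. Integrating gives the first bound, and~\eqref{eq:norms} then gives the second.
\end{proof}

\section{The standard optimization problem}\label{sec:standard}

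Let $f:\R^n\to\R$ be convex and twice differentiable, let $A\in\R^{k\times n}$ have full row rank, and let $b\in\R^k$. The problem
\begin{equation}\label{eq:opt}
\min_{x\in\R^n}f(x)\quad\text{subject to}\quad Ax=b
\end{equation}
has the PD dynamics
\begin{equation}\label{eq:pd}
\dot x=-\nabla f(x)-A^\top\nu,\qquad\dot\nu=Ax-b.
\end{equation}
Here $\sigma=\sigma_{\max}(A)$ and $s=\sigma_{\min}(A)$. Each part of the theorem has its own additional hypothesis:
\begin{enumerate}[label=(A\arabic*)]
\item the dynamics~\eqref{eq:pd} admit an equilibrium $(x^*,\nu^*)$ with $\nabla^2f(x^*)\succ0$;
\item $f$ is strongly convex and Lipschitz smooth, with respective constants $m>0$ and $\ell$.
\end{enumerate}

\begin{theorem}[Contraction of PD dynamics {\cite[Theorem~4.1]{CJB}}]\label{thm:main}
In the setting above:
\begin{enumerate}
\item The dynamics~\eqref{eq:pd} are non-expansive in $\norm{\cdot}$. Under \textup{(A1)}, the equilibrium $(x^*,\nu^*)$ is globally asymptotically stable.
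\item Under \textup{(A2)}, for every $0<\epsilon<1$ and with $P$ and $c$ as in~\eqref{eq:constants},
\begin{enumerate}
\item the dynamics are contractive in $\norm{\cdot}_P$ with rate $c$;
\item they have exactly one equilibrium $(x^*,\nu^*)$, it is globally exponentially stable, and $x^*$ is the only solution of~\eqref{eq:opt}.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
The difference $z=(u,v)=(x_1-x_2,\nu_1-\nu_2)$ of two trajectories solves~\eqref{eq:error} with $g=\nabla f(x_1)-\nabla f(x_2)$. Convexity gives $u^\top g\ge0$, so~\eqref{eq:energy} proves non-expansiveness.\footnote{This also settles well-posedness. The vector field $F$ of~\eqref{eq:pd} is continuous, so local solutions exist, and non-expansiveness makes them unique forward in time. The same cancellation gives $y^\top(F(y)-F(0))\le0$ for all $y$. Thus $\frac{d}{dt}\norm{y}^2\le2\norm{F(0)}\norm{y}$ along solutions, which rules out finite escape time.}
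The condition $v(0)\in\Img A$ holds because $A$ has full row rank.

Assume (A1), take the equilibrium as the second trajectory, and let $\norm{z(0)}\le R$. By non-expansiveness, $\norm{u(t)}\le R$ for all $t\ge0$. Lemma~\ref{lem:ball} then gives~\eqref{eq:sector} for all $t\ge0$, with constants $m,\ell$ common to all such trajectories. Lemma~\ref{lem:decay}, with $\epsilon=\frac12$, yields $c_R>0$ such that
\[
\norm{z(t)}\le\sqrt3\,e^{-c_Rt}\norm{z(0)}\qquad\text{whenever }\norm{z(0)}\le R.
\]
Since $R$ is arbitrary, statement (i) follows.

Now assume (A2). Then~\eqref{eq:sector} holds for any two trajectories, so Lemma~\ref{lem:decay} gives (ii)(a). Being strongly convex, $f$ has a unique minimizer $x^*$ on the nonempty affine set $\{x: Ax=b\}$. Its gradient there is orthogonal to $\Ker A$, and so equals $-A^\top\nu^*$ for some $\nu^*$. Thus $(x^*,\nu^*)$ is an equilibrium. By (ii)(a) it is globally exponentially stable and hence the only one, which proves (ii)(b).
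\end{proof}

\begin{remark}[Time-varying data]
Lemma~\ref{lem:decay} asks nothing of $g(t)$ beyond~\eqref{eq:sector}, and $b$ does not appear in~\eqref{eq:error}. The proof of (ii)(a) therefore applies unchanged, from any initial time, to data $f(x,t)$ and $b(t)$ with uniform constants $m$ and $\ell$. This is the contraction statement~\cite[Theorem~6.1, first part]{CJB}, from which the tracking bound of that theorem is derived.
\end{remark}

\section{Distributed algorithms}\label{sec:distributed}

Take a connected undirected graph on $N\ge2$ nodes, with neighbor sets $\mathcal N_i$ and Laplacian $L$, whose eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Node $i$ holds a convex, twice differentiable function $f_i:\R^n\to\R$, and we suppose that $\sum_if_i$ has a minimizer $x^*$. The distributed PD dynamics are
\begin{equation}\label{eq:dpd}
\dot x^i=-\nabla f_i(x^i)-\sum_{j\in\mathcal N_i}(\nu^j-\nu^i),\qquad
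\dot\nu^i=\sum_{j\in\mathcal N_i}(x^j-x^i).
\end{equation}
The constraint matrix is now rank deficient and the multiplier is not unique. As in~\cite{JCB,GDB}, we handle this through an invariant subspace. In our setting, that amounts to comparing each trajectory with the equilibrium nearest to its initial point; see also~\cite[Corollary~3.3]{N}.

\begin{theorem}[Convergence of distributed PD dynamics {\cite[Theorem~5.1]{CJB}}]
In the setting above:
\begin{enumerate}
\item The dynamics~\eqref{eq:dpd} are non-expansive in $\norm{\cdot}$.
\item If $\nabla^2f_i(x^*)\succ0$ for all $i$, then along every trajectory $x^i(t)\to x^*$ and $\nu^i(t)\to\nu_i^*$, for some $\nu_i^*$ with $\sum_i\nu_i^*=\sum_i\nu^i(0)$.
\item If each $f_i$ is strongly convex and Lipschitz smooth, with constants $m_i>0$ and $\ell_i$, then for every $0<\epsilon<1$ this convergence holds with exponential rate
\[
\frac{3\epsilon}{4}\,\frac{\lambda_N\lambda_2^2}{\lambda_N+1}\,
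\frac{\min_im_i}{\lambda_N^2+\frac34\lambda_N\lambda_2^2+(\max_i\ell_i)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
System~\eqref{eq:dpd} is~\eqref{eq:pd} with $f(\mathbf x)=\sum_if_i(x^i)$, $b=0$ and $A=A^\top=-L\otimes I_n$. Statement (i) again follows from~\eqref{eq:energy}. We have $\sigma=\lambda_N$ and $s=\lambda_2$. The kernel of $A$ consists of the vectors with $N$ equal blocks, and its image of the vectors whose blocks sum to zero.

Let $\mathbf x^*=(x^*,\dots,x^*)\in\Ker A$. Since $\sum_i\nabla f_i(x^*)=0$, some $\nu^*$ solves $A^\top\nu^*=-\nabla f(\mathbf x^*)$. By adding an element of $\Ker A$, we arrange that $\sum_i\nu_i^*=\sum_i\nu^i(0)$. Then $(\mathbf x^*,\nu^*)$ is an equilibrium, and $(u,v)=(\mathbf x-\mathbf x^*,\nu-\nu^*)$ solves~\eqref{eq:error} with $g=\nabla f(\mathbf x)-\nabla f(\mathbf x^*)$ and $v(0)\in\Img A$.

In case (ii), the sector bounds follow from (i) and Lemma~\ref{lem:ball}. In case (iii), they hold with $m=\min_im_i$ and $\ell=\max_i\ell_i$, for which $c$ is the displayed rate. Lemma~\ref{lem:decay} concludes both cases.
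\end{proof}

\section{Conclusion}\label{sec:conclusion}
The difference of two PD trajectories decays exponentially whenever its gradient term obeys sector bounds and its dual component starts in the image of the constraint matrix. Strong convexity and smoothness supply the sector bounds everywhere, and convexity with a positive definite Hessian at the optimizer supplies them on every ball around it. The condition on the dual component is automatic for full-rank constraints, and is met in the distributed problem by the choice of multiplier.

\end{document}
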